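# The Arithmetical Complexity of Strictly-Uniform Strategies for Nested Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy is strictly-uniform when it meets a specification whose knowledge modalities range over its own outcomes. The existence of such a strategy is undecidable. We determine how undecidable it is for perfect-recall observers who are linearly ordered by their information. For $k\ge2$ such observers, the best informed of whom is synchronous, the problem is $\Sigma^0_{2k-2}$-complete. For each $k$, the lower bound holds for one fixed formula without nested knowledge modalities. When the number of observers is part of the input, the problem is equivalent to first-order arithmetic. This growth is caused by unobserved moves: if all the observers are synchronous, the problem is recursively enumerable.

## 1 Introduction

A strategy in a game on a graph selects a tree of plays. A temporal objective constrains each branch of this tree separately, whereas a requirement on what an observer knows compares different branches. Maubert, Pinchinat and Bozzelli [1] express such requirements by adding to LTL a modality $\mathsf R$ that quantifies over related plays. For *fully-uniform* strategies the modality ranges over all plays of the arena. For *strictly-uniform* strategies it ranges over the outcomes of the strategy, as it should when the observer knows that strategy.

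For rational relations, they show that the existence of a fully-uniform strategy is decidable, at a cost governed by the nesting depth of $\mathsf R$. They conjecture that the strict problem is undecidable, and they propose to study restricted classes of relations and languages with several modalities.

The conjecture has since been confirmed, and recognizable relations have been shown to give a decidable class [2, 3]. The other natural restriction is *hierarchical information*: each relation comes from an observer with perfect recall, and each observer sees at least what the previous one sees. This makes epistemic synthesis decidable when the agents do not know the strategies [5, 6]. When they do, van der Meyden and Wilke [4] had already proved undecidability for one omniscient and one blind synchronous agent. Degrees above the halting problem are known for distributed games without a hierarchy [7]. For hierarchical information, we know of no lower bound above the first arithmetical level, and of no arithmetical upper bound.

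We give matching bounds. For a chain of $k\ge2$ observers, of whom the best informed is synchronous and the others may miss moves, the strict problem is $\Sigma^0_{2k-2}$-complete. Each further observer thus costs exactly two quantifiers, while nesting modalities costs nothing. The hard formulas have $\mathsf R$-depth one, so that under full uniformity one powerset construction of [1] per observer would suffice to handle them.

The lower bound uses indistinguishable plays as the units of lossy counters, an idea that goes back to [4]. It also uses two known devices for lossy machines: a counter that cannot grow eventually stops losing [8], and a budget that gains one unit per round is unbounded only if many rounds are exact [9]. Our addition is that an observer who misses moves can compare infinitely many rounds at once. Such an observer can check that one counter is unbounded and read off the limits of the others. An infinite computation then becomes a subroutine of the next observer.

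The upper bound combines ordinal ranks [16], better-quasi-orders [11] and the backward algorithm for well-structured systems [10].

Section 2 collects the results that we use, and Section 3 defines the problem. Section 4 shows how strict uniformity expresses counter programs. Section 5 proves the two bounds, and Section 6 discusses what remains open.

## 2 Preliminaries

An *arena* is a finite graph $\mathcal G=(V,E,v_0,\ell)$ with $V=V_1\uplus V_2$, edges $E\subseteq(V_1\times V_2)\cup(V_2\times V_1)$, an initial position $v_0$, and a labelling $\ell$ of positions by finite sets of propositions. Every position has a successor. Plays are paths from $v_0$. A *strategy* $\sigma$ of Player 1 chooses one successor after each finite play ending in $V_1$. Its *outcomes* are the infinite plays that follow it, and their finite prefixes are the *$\sigma$-plays*.

We write $\Sigma^0_n,\Pi^0_n,\Delta^0_n$ for the arithmetical classes. Completeness refers to many-one reductions. The quantifier $\forall^\infty y$ means "for all but finitely many $y$".

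In a quasi-order, $\uparrow Y$ is the upward closure of $Y$, and $Y$ is a *basis* of $\uparrow Y$. We use four standard properties of a well-quasi-order (wqo):

- every infinite sequence has an infinite ascending subsequence;
- every upward-closed set has a finite basis;
- increasing chains of upward-closed sets stabilize;
- every downward-closed set is a finite union of directed sets.

A multiset $m$ *embeds* in $m'$ if some injection sends each member of $m$ to a member of $m'$ above it. Members are always counted with multiplicity.

**Fact 1** ([11, 12]). *Better-quasi-orders (bqos) are wqos. They include finite sets and ordinals, and are closed under subsets and finite products. If $X$ is a bqo, so are its countable multisets under embedding and its downward-closed sets under inclusion.*

**Fact 2.** *Let $\mathcal S$ be an arithmetical set of binary relations on $\mathbb N$. Consider the well-orderings of $\mathbb N$ whose type has the form $\omega^\omega\cdot\beta$ with $\beta>0$. If their membership in $\mathcal S$ depends only on their type, then $\mathcal S$ contains all of them or none.*

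Fact 2 combines two published results. By Vaught [13], for every $\Sigma^0_n$ set $\mathcal S$ there is a $\Sigma_n$ sentence of $L_{\omega_1\omega}$ that holds in each structure with all its copies in $\mathcal S$, and fails in each structure with no copy in $\mathcal S$. By Ash's analysis of ordinals [14, Chapter 15], the countable ordinals $\omega^\omega\cdot\beta$ with $\beta>0$ satisfy the same $\Sigma_n$ sentences, for every finite $n$.

## 3 Uniform strategies for chains of observers

An *observer* is a map $o:V\to O\cup\{\varepsilon\}$, where $O$ is a finite alphabet and $\varepsilon$ is the empty word. It extends letter by letter to finite plays. It is *synchronous* if it never takes the value $\varepsilon$.

**Definition 1.** Observers $o_1,\dots,o_k$ are *nested* if, for each $i<k$, we have $o_i=h_i\circ o_{i+1}$ for some map $h_i:O_{i+1}\to O_i\cup\{\varepsilon\}$, extended to words. They form a *$k$-chain* if moreover $o_k$ is synchronous.

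Put $\rho\approx_i\rho'$ when $o_i(\rho)=o_i(\rho')$. These are the usual perfect-recall relations, and they are rational. Formulas are those of LTL with additional modalities $\mathsf R_1,\dots,\mathsf R_k$. Given $\sigma$, the formula $\mathsf R_i\psi$ holds at point $n$ of an outcome $\pi$ if $\psi$ holds at every point $n'$ of every outcome $\pi'$ with $\pi[0,n]\approx_i\pi'[0,n']$. We abbreviate $\neg\mathsf R_i\neg$ by $\langle\mathsf R_i\rangle$.

**Definition 2.** A strategy is *$\varphi$-strictly-uniform* if $\varphi$ holds at point $0$ of all its outcomes. The problem $\mathrm{SUS}_k$ asks, given an arena, a $k$-chain and a formula $\varphi$, whether such a strategy exists.

## 4 A concrete example: programs with lossy counters

Fix $k\ge2$. A *program* is a finite directed graph with an initial node and no dead ends, together with finitely many counters. Each node is a *choice* or a *fork*, and has one instruction: $\mathtt{inc}\ c$, $\mathtt{dec}\ c$, $\mathtt{reset}\ c$ or $\mathtt{skip}$. A node may emit a letter, and each letter has a *level* in $\{1,\dots,k-1\}$. A node may also carry marks among $\mathit{fair}$, $\mathit{ask}_j$, $\mathit{ok}_j$, $\mathit{built}_j$ and $\mathit{fail}_j$, for $j<k$.

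An *execution* is a tree of finite paths from the initial node, each with a valuation of the counters in $\mathbb N$, initially zero. A path ending in a choice has exactly one one-step extension in the tree, and a path ending in a fork has all of them. The valuation of an extension is componentwise *at most* the result of applying the instruction at the end of the path. In particular, $\mathtt{dec}\ c$ requires $c>0$. The execution is *exact* if equality always holds.

The *$j$-view* of a path is its sequence of letters of level at most $j$. An execution is *valid* if:

- **(V1)** every infinite branch meets $\mathit{fair}$ infinitely often;
- **(V2)** every path ending in $\mathit{ask}_j$ has the same $j$-view as some path ending in $\mathit{ok}_j$;
- **(V3)** no path ending in $\mathit{built}_j$ has the same $j$-view as a path ending in $\mathit{fail}_j$.

Consider the following formula, which depends only on $k$:

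$$
\begin{aligned}
\varphi_k={}&\mathsf{GF}\,\mathit{fair}\ \wedge\ \mathsf G\langle\mathsf R_k\rangle\mathit{root}\ \wedge\ \mathsf G(\mathit{need}\to\langle\mathsf R_k\rangle\mathit{spent})\\
&\wedge\bigwedge_{j<k}\mathsf G\big((\mathit{ask}_j\to\langle\mathsf R_j\rangle\mathit{ok}_j)\wedge(\mathit{built}_j\to\mathsf R_j\neg\mathit{fail}_j)\big).
\end{aligned}
$$

**Proposition 3.** *From a program one can compute an arena and a $k$-chain such that a valid exact execution yields a $\varphi_k$-strictly-uniform strategy, and such a strategy yields a valid execution.*

**Proof.** A *tag* is a counter name or one of $\mathit{root}$, $\mathit{spent}$, $\mathit{dead}$. The positions of Player 1 are the pairs $(s,z)$ of a node and a tag. Play starts at the initial node with tag $\mathit{root}$.

From $(s,z)$, Player 1 moves to a position $(s,D,z')$. The set $D$ consists of one successor of $s$ if $s$ is a choice, and of all successors if $s$ is a fork. The tag is unchanged, with two exceptions. Under $\mathtt{reset}\ c$, the tag $c$ becomes $\mathit{dead}$. Under $\mathtt{dec}\ c$, she may change $c$ to $\mathit{spent}$.

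Player 2 then moves to $(s',z'')$ with $s'\in D$. The tag is again unchanged, except that $\mathit{spent}$ becomes $\mathit{dead}$, and that under $\mathtt{inc}\ c$ he may change $\mathit{root}$ to $c$.

Observer $k$ sees each position without its tag. Observer $j<k$ sees the letter of $s$ at $(s,z)$ if its level is at most $j$, and sees nothing otherwise. This is a $k$-chain. The marks of $s$ label $(s,z)$, the propositions $\mathit{root}$ and $\mathit{spent}$ follow the tag, and $\mathit{need}$ labels $(s,D,z')$ when $s$ decrements.

Let $\sigma$ be $\varphi_k$-strictly-uniform. The $\sigma$-plays that keep the tag $\mathit{root}$ trace a tree of program paths that branches as an execution must, with one such play for each path. Every $\sigma$-play is $\approx_k$-equivalent to one of these plays. Hence all $\sigma$-plays over a given path select the same set $D$.

Define the value of $c$ at a path as the number of $\sigma$-plays over that path that end in $V_1$ with tag $c$. Increments, resets and skips act exactly on these values. A decrement removes at least one unit, by the clause on $\mathit{need}$. We thus have an execution, and the remaining clauses of $\varphi_k$ give (V1)–(V3).

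Conversely, given a valid exact execution, let Player 1 select $D$ as the execution does. At each $\mathtt{dec}\ c$, let her spend exactly one of the plays tagged $c$. By induction, the numbers of tagged plays equal the counter values, so this is always possible. The clauses on $\mathsf R_k$ hold by construction, and the others follow from validity. ∎

## 5 Synthesizing strictly-uniform strategies

**Theorem 4.** *For every $k\ge2$, the problem $\mathrm{SUS}_k$ is $\Sigma^0_{2k-2}$-complete. It is already hard for the formula $\varphi_k$. Both bounds are effective uniformly in $k$.*

### 5.1 The lower bound

Let $P_1$ be a $\Sigma^0_{2k-2}$ sentence. We first compute predicates $P_2,\dots,P_k$, where $P_j$ has $2j-2$ arguments, such that

$$P_j(\bar v)\iff\exists x\,\forall^\infty y\ P_{j+1}(\bar v,x,y)\qquad(j<k).\tag{1}$$

For $j<k-1$, write $P_j$ as $\exists x\forall y\,P'$ with $P'\in\Sigma^0_{2(k-j-1)}$. Let $P_{j+1}(\bar v,x,y)$ be $\forall y'\le y\ P'(\bar v,x,y')$, which lies in the same class as $P'$.

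The predicate $P_{k-1}(\bar v)$ is then $\Sigma^0_2$. It therefore says that, for some $x$, a deterministic counter machine $M$ does not halt on $\bar z=(\bar v,x)$. Make $M$ increment a spare counter between any two instructions. Its run is now infinite exactly when the sum of its counters is unbounded. Let $P_k(\bar z,y)$ say that $y\ge\sum_i z_i$ and that the run of $M$ on $\bar z$ reaches a configuration with sum $y$. The sum changes by at most one per step, so (1) holds for $j=k-1$.

We now define routines $\mathtt{Test}_j$, whose *arguments* are counters holding the arguments of $P_j$. The aim is that $\mathtt{Test}_j$ can return its arguments intact exactly when they satisfy $P_j$. A star denotes a loop that is left by a choice. All nodes are choices unless stated otherwise.

**The routine $\mathtt{Test}_k$.** Its arguments are $\bar z,y$. It uses a further counter $t$ and the counters $w_1,w_2,\dots$ of $M$.

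1. Reset $t$ and all $w_i$.
2. For each argument $z_i$ in turn, execute
$$(\mathtt{dec}\ z_i;\mathtt{inc}\ t;\mathtt{dec}\ y;\mathtt{inc}\ w_i)^*;\ \mathtt{reset}\ z_i;\ (\mathtt{dec}\ t;\mathtt{inc}\ z_i)^*;\ \mathtt{reset}\ t.$$
3. Simulate any number of steps of $M$. An increment of $w_i$ becomes $\mathtt{dec}\ y;\mathtt{inc}\ w_i$. A conditional decrement becomes a choice between $\mathtt{dec}\ w_i;\mathtt{inc}\ y$ and, for the zero case, $\mathtt{reset}\ w_i$.
4. Reset $y$, execute $(\mathtt{dec}\ w_i;\mathtt{inc}\ y)^*$ for each $i$, and return.

**The routine $\mathtt{Test}_j$, for $j<k$.** Its arguments are $\bar v$. Let $x,y$ be the two further arguments of $\mathtt{Test}_{j+1}$. The letters of level $j$ are $\mathit{call}_j$ and one letter $[c]_j$ for each counter $c$ among $\bar v,y$. The routine emits $\mathit{call}_j$ and forks into three branches.

- The *worker* executes $\mathtt{reset}\ x;\mathtt{reset}\ y;(\mathtt{inc}\ x)^*;(\mathtt{inc}\ y)^*$. It then repeats the following *round* forever: fork off a reporter, execute $\mathtt{Test}_{j+1}$, and increment $y$.
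- The *challenger* emits $[y]_j$ forever, each time with mark $\mathit{ask}_j$.
- The *builder* resets the counters $\bar v$. In a starred loop it chooses $c$ among $\bar v$, increments it, and emits $[c]_j$ with mark $\mathit{built}_j$. It then returns.

A *reporter* forks over all $c$ among $\bar v,y$. On the branch for $c$ it has two options. It may decrement $c$, emit $[c]_j$ with mark $\mathit{ok}_j$, and go back to its fork. Or it may emit $[c]_j$ with mark $\mathit{fail}_j$ and enter a sink.

The program is $\mathtt{Test}_1$ followed by a sink, with all routines written inline. We mark the forks, the sinks and the challengers with $\mathit{fair}$. Then (V1) says exactly that every starred loop, and every simulation in step 3, is eventually left.

A *call of level $j$* is a path of the execution that ends at the entry of $\mathtt{Test}_j$. A call returns along at most one path, because builders and $\mathtt{Test}_k$ contain no forks.

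**Lemma 5.** *Let $j<k$. In any execution, two paths ending in marks indexed by $j$ have the same $j$-view if and only if they belong to the same call of level $j$ and have emitted the same word of letters $[c]_j$ since that call.*

**Proof.** The $j$-view of such a path is the $j$-view of its call, which ends in $\mathit{call}_j$, followed by that word. It remains to show that a call of level $j$ is determined by its $j$-view.

There is only one call of level 1. A call of level $j+1<k$ occurs in some round of the worker of a call $\gamma$ of level $j$. Its $j$-view equals that of $\gamma$, and so determines $\gamma$ by induction. The number of letters $\mathit{call}_{j+1}$ after the last $\mathit{call}_j$ determines the round. ∎

**Lemma 6.** *In a valid execution, every call of level $j\le k$ returns. If its arguments have values $\bar u$ on entry and $\bar u'$ on return, then $\bar u'\le\bar u$, and equality implies $P_j(\bar u)$.*

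**Proof.** Calls return by (V1). We prove the rest by downward induction on $j$.

Let $j=k$. After step 1, no block of instructions increases $y+\sum_iw_i$. Likewise, $z_i+t$ does not increase across the blocks that copy $z_i$, and $z_i$ is incremented nowhere else. This gives the inequality. If equality holds, nothing was lost after step 1, and every later reset was applied to an empty counter. Step 2 then copies $\bar z$ exactly, and step 3 follows the run of $M$ until $y=0$. Hence $P_k(\bar u)$ holds.

Let $j<k$, and let $(\bar u_n,x_n,y_n)$ be the values of $(\bar v,x,y)$ at the start of round $n$ of the worker. By induction,

$$(\bar u_{n+1},x_{n+1},y_{n+1})\le(\bar u_n,x_n,y_n+1),$$

and equality implies $P_{j+1}(\bar u_n,x_n,y_n)$. In particular, $(\bar u_n,x_n)$ is eventually constant, with a value $(\bar u_\infty,x_\infty)$ such that $\bar u_\infty\le\bar u$.

By (V2) and Lemma 5, for every $r$ some reporter of this call decrements $y$ at least $r$ times along one path. So the sequence $y_n$ is unbounded. It rises by at most one per round. Hence every sufficiently large value $y$ is raised to $y+1$ in a round that comes after $(\bar u_n,x_n)$ has stabilized. For these values $P_{j+1}(\bar u_\infty,x_\infty,y)$ holds, and (1) gives $P_j(\bar u_\infty)$.

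Finally, let $w$ be the word emitted by the builder. Since a reporter forks over all letters, we can follow $w$ in the reporter of any round $n$. By (V3), this reporter does not fail on any prefix of $w$. So each counter $c$ of $\bar v$ has, in $\bar u_n$, a value at least the number of letters $[c]_j$ in $w$. That number bounds the value of $c$ in $\bar u'$. Therefore $\bar u'\le\bar u_\infty\le\bar u$. If $\bar u'=\bar u$, then $\bar u_\infty=\bar u$, and $P_j(\bar u)$ holds. ∎

**Lemma 7.** *If $P_1$ is true, the program has a valid exact execution.*

**Proof.** We arrange that every call of level $j$ is entered with values $\bar u$ satisfying $P_j$, and returns them.

For $j=k$, copy $\bar z$ faithfully, follow $M$ until the sum of its counters first reaches the entry value of $y$, and move everything back to $y$.

For $j<k$, the worker uses (1) to choose $x$ and $y_0$ such that $P_{j+1}(\bar u,x,y)$ holds for all $y\ge y_0$. Its round $n\ge0$ then starts with $(\bar u,x,y_0+n)$. Reporters decrement whenever they can, and the builder rebuilds $\bar u$.

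Every starred loop and every simulation is left, so (V1) holds. Each word of a challenger is matched by a sufficiently late reporter, which gives (V2). No reporter of a call fails on a prefix of the word of that call's builder, so Lemma 5 gives (V3). ∎

The routine $\mathtt{Test}_1$ has no arguments, so by Lemma 6 the existence of a valid execution implies $P_1$. By Lemma 7 and Proposition 3, $P_1$ is therefore true exactly when a $\varphi_k$-strictly-uniform strategy exists. This proves the lower bound of Theorem 4.

### 5.2 The upper bound

Fix an instance of $\mathrm{SUS}_k$ with an arbitrary formula $\varphi$. We replace the formula by local conditions, and then treat the observers one at a time, starting with the best informed.

**Removing the formula.** For each subformula $\mathsf R_i\psi$, introduce propositions $r_{i,\psi}$ and $a_\psi$. Let $\psi^\circ$ be $\psi$ with each outermost subformula $\mathsf R_j\chi$ replaced by $r_{j,\chi}$. By induction on subformulas, $\sigma$ is $\varphi$-strictly-uniform if and only if its tree of plays can be labelled so that:

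1. every branch satisfies $\varphi^\circ$, and $a_\psi$ marks exactly the nodes from which every branch satisfies $\psi^\circ$;
2. $r_{i,\psi}$ marks a node exactly when $a_\psi$ marks its whole $\approx_i$-class in the tree.

The labelled strategy trees satisfying item 1 are recognized by a computable nondeterministic parity tree automaton [15]. Let $Q$ be its set of states, and let each state include the label that it reads. Item 2 then says that the set of states occurring on each $\approx_i$-class belongs to a computable family $\mathcal C_i\subseteq2^Q$.

A branch is accepting if the greatest priority that it meets infinitely often is even. A run is accepting exactly when, for each odd priority $p$, its nodes have countable ordinal *$p$-ranks* with the following property. From a node to a child, the $p$-rank strictly decreases if the node has priority $p$, and does not increase if the node has a smaller priority.

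Indeed, such ranks exclude rejecting branches. Conversely, relate a node to a proper descendant when the greatest priority on the path between them, the descendant excluded, is $p$. In an accepting run this relation is well-founded, and its rank function has the required property.

From now on, fix a countable limit ordinal $\alpha$ and allow only ranks below $\alpha$. We choose $\alpha$ at the end of the proof.

**One system for each observer.** A *system* consists of a quasi-order $X$ of states, a finite alphabet $A$, and transitions $x\to\bar y$, where $\bar y$ is a partial map from $A$ to $X$. Our systems are *monotone*: a transition remains a transition when $x$ is raised or the values of $\bar y$ are lowered.

Take a fresh letter $\sharp$. Put $A_i=O_i\cup\{\sharp\}$ for $i\le k$ and $A_{k+1}=V\cup\{\sharp\}$. Let $h_k=o_k$, and extend every $h_i$ by $h_i(\sharp)=\sharp$.

The states of the system $S_{k+1}$ are the pairs $(q,\bar r)$ of an automaton state and a tuple of ranks. They are ordered by equality on $q$ and componentwise on $\bar r$. The *support* of $(q,\bar r)$ is $\{q\}$, and the state is *initial* if $q$ is. The transitions are those of the automaton, subject to the rank conditions, with an additional child $(q,\bar0)$ in direction $\sharp$.

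Given $S_{i+1}$, with state set $X_{i+1}$, we define $S_i$. Its states are the nonempty countable multisets over $X_{i+1}$. For $i=k$ we take only the finite ones. Put $m\le m'$ if there is a surjection $f:m'\to m$ with $f(x)\le x$ for all $x$. Equivalently,

$$m\le m'\iff m\text{ embeds in }m'\ \text{ and }\ {\uparrow}m'\subseteq{\uparrow}m.\tag{2}$$

By Fact 1, each $X_i$ is a bqo. The support of a multiset is the union of the supports of its members, so comparable states have equal supports. The initial states are the singletons of initial states.

A *forest from $m$* has one root for each member of $m$. Roots are *inner* nodes, and the children of each inner node are given by a transition of $S_{i+1}$. A child in direction $a$ is inner if $h_i(a)=\varepsilon$. Otherwise it is a leaf, called an *$h_i(a)$-exit*. We put $m\to\bar n$ if $n_\sharp$ is defined, its support lies in $\mathcal C_i$, and some forest from $m$ satisfies both of the following:

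- it has no $b$-exit when $n_b$ is undefined;
- its multiset of $b$-exits is above $n_b$ when $n_b$ is defined.

This system is monotone. Lowering $\bar n$ is harmless. If $f$ witnesses $m\le m'$, give each member $x$ of $m'$ a copy of the tree of $f(x)$, with its root raised to $x$.

A *run* of $S_i$ is a tree of states with an initial state at its root. Nodes entered by $\sharp$ are leaves, and all other nodes follow transitions. We name nodes by words over $A_i$. The run is *consistent* if, for all $j<i$ and $u\in O_j^*$, the union of the supports of the nodes $w\sharp$ with $h_j\circ\dots\circ h_{i-1}(w)=u$ is empty or belongs to $\mathcal C_j$. Thus a strictly-uniform strategy exists exactly when $S_{k+1}$ has a consistent run for some $\alpha$. Every run of $S_1$ is consistent.

**Lemma 8.** *For $i\le k$, the system $S_{i+1}$ has a consistent run if and only if $S_i$ has one.*

**Proof.** Take a consistent run of $S_{i+1}$. The *entries* of a word $u$ over $A_i$ are the nodes $w$ with $h_i(w)=u$ that are the root or end in a letter not erased by $h_i$. If $u$ has entries, label it by the multiset of their states. This multiset is finite when $i=k$, because $o_k$ is synchronous. For $u\in O_i^*$, the nodes mapped to $u$ are the inner nodes of a forest whose $b$-exits are the entries of $ub$. Consistency for $j=i$ gives the condition on $n_\sharp$, and the unions of supports for $j<i$ are unchanged.

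Conversely, take a consistent run of $S_i$. By induction on $u$, we construct entries of $u$ whose multiset lies above the label of $u$. For $u\in O_i^*$, monotonicity gives a forest from these entries whose $b$-exits lie above the label of $ub$, and are absent if $ub$ is absent. These exits become the entries of $ub$. Gluing the forests gives a run of $S_{i+1}$. It is consistent because comparable states have equal supports. ∎

**Finite codes.** Let $X$ be a countable wqo. A *code* $m$ consists of a nonempty finite multiset $B_m$ and a finite set $N_m$ over $X$. Its *tail* is $T_m={\uparrow}B_m\setminus{\uparrow}N_m$. The code denotes $B_m$ together with countably infinitely many copies of each element of $T_m$.

Every nonempty countable multiset $\mu$ is equivalent under (2) to a code. To see this, let $N_m$ be a finite basis of the set of elements that lie below only finitely many members of $\mu$. Only finitely many members of $\mu$ belong to $\uparrow N_m$, since otherwise they would contain an infinite ascending sequence. Let $B_m$ be a finite submultiset of $\mu$ containing these members and a basis of $\uparrow\mu$. All other members lie in $T_m$, and each element of $T_m$ lies below infinitely many members. So the two multisets embed in each other and have the same upward closure.

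By monotonicity, we may therefore restrict $S_{k-1},\dots,S_1$, successively, to codes. Every state is then a finite object with a computable support. The singleton $\{x\}$ has the code $B=N=\{x\}$.

Fix $i<k$ and codes $m$ and $\bar n$. We need the following terms to describe when $m\to\bar n$.

- A $b$-exit is *allowed* if $n_b$ is defined and the state of the exit lies in $\uparrow B_{n_b}$.
- A finite set $K\subseteq X_{i+1}$ is *closed* if each of its elements has a transition whose inner children lie in $\uparrow K$ and whose exits are allowed.
- A *$K$-forest* is a finite partial forest whose exits are allowed and whose unexpanded inner nodes, called *open leaves*, have states in $\uparrow K$. A *$K$-tree* is a $K$-forest with one root.
- A *demand* is a pair $(b,t)$ with $t\in T_{n_b}$. It is *met* by any $b$-exit above $t$.

**Lemma 9.** *Suppose that the support of $n_\sharp$ lies in $\mathcal C_i$. Then $m\to\bar n$ if and only if there are a closed set $K$ with $B_m\subseteq{\uparrow}K$, and a $K$-forest $\Phi$ from a finite submultiset of $m$, such that each $B_{n_b}$ embeds in the $b$-exits of $\Phi$ and each demand satisfies one of the following:*

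*(a) it is met in a $K$-tree whose root lies in $T_m$;*

*(b) for the state $c$ of some open leaf of $\Phi$, it is met in a $K$-tree that has root $c$ and an open leaf above $c$.*

**Proof.** By (2), a forest from $m$ witnesses $m\to\bar n$ exactly when its exits are allowed, each $B_{n_b}$ embeds in its $b$-exits, and it meets every demand infinitely often.

Given $K$ and $\Phi$, we extend $\Phi$ to such a forest. There are countably many demands. For each demand of kind (a), attach its tree to infinitely many unused roots. This can be done for all these demands together, since $m$ has infinitely many copies of each element of $T_m$.

Assign each demand of kind (b) to its open leaf of $\Phi$. At that leaf, stack the trees of the assigned demands so that each occurs infinitely often, attaching each tree at the distinguished open leaf of the previous one. Monotonicity permits this. All remaining roots and open leaves lie in $\uparrow K$. Since $K$ is closed, they can be completed using only allowed exits.

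Conversely, take a witnessing forest. Among the states of its inner nodes, choose a finite basis $K$ of their upward closure. Then $K$ is closed, $B_m\subseteq{\uparrow}K$, and every finite truncation of finitely many of the trees is a $K$-forest.

Write the downward closure of each $T_{n_b}$ as a finite union of directed sets. Each such set $I$ is countable, so it has a cofinal sequence $t_1\le t_2\le\cdots$. Choose distinct $b$-exits $e_1,e_2,\dots$ with $e_s$ above $t_s$. Every demand in $I$ is met by all but finitely many $e_s$.

If the $e_s$ occur in infinitely many trees, every demand in $I$ satisfies (a), because all but finitely many roots lie in $T_m$. Otherwise, König's lemma gives an infinite branch each of whose nodes has infinitely many $e_s$ among its descendants. Over all $b$ and $I$, this yields finitely many branches.

Choose a depth beyond which the distinct branches among them are disjoint, and which exceeds the depths of finitely many exits witnessing the embeddings of the $B_{n_b}$. On each branch, choose a deeper node whose state lies below infinitely many later states of that branch. Such a node exists because $X_{i+1}$ is a wqo. Let $\Phi$ be a finite truncation that contains the witnessing exits and has the chosen nodes as open leaves.

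Consider a demand in a set $I$ that produced a branch. It is met by an exit that descends from the chosen node of that branch, whose state we call $c$. Pick a node of the branch that is deeper than this exit and has a state above $c$. Cutting the subtree of the chosen node at that depth gives (b). ∎

**Counting quantifiers.** Present $\alpha$ by a well-ordering $W$ of $\mathbb N$. In the next lemma, computability is relative to $W$, its least element and its successor function. All constructions are uniform in these data and in the instance.

**Lemma 10.** *For $i<k$, the order of $S_i$ is $\Delta^0_{2(k-i)}$ and its transition relation is $\Sigma^0_{2(k-i)}$.*

**Proof.** The order of $S_k$ is decidable. We first show that two kinds of upward-closed subsets of $X_k$ have computable finite bases.

*The set ${\uparrow}x\cap{\uparrow}y$.* Let $f,g$ be surjections witnessing $x\le z$ and $y\le z$. For each pair of members $(f(e),g(e))$ that occurs, keep one element, namely their componentwise maximum. The resulting multiset is below $z$ and above both $x$ and $y$. There are finitely many candidates of this form, and we can list and test them.

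*The set $\mathrm{Pre}(\bar n)=\{z:z\to\bar n\}$.* It is empty if the support condition fails. Otherwise, note that the forests involved have depth one. A *type* sends some directions $a\in A_{k+1}$ to members of $n_{h_k(a)}$, so as to form the target of a transition of $S_{k+1}$. There are finitely many types. Each has a least source, whose automaton state is fixed by direction $\sharp$ and whose ranks are computed using zero, maximum and successor.

If $z\to\bar n$, the surjections from the exits onto the $n_b$ give each member of $z$ a type, and these types together use every member of every $n_b$. Keeping one least source for each type that occurs gives an element of $\mathrm{Pre}(\bar n)$ below $z$. The sets of types that use all members therefore provide a finite basis. In particular, the transitions of $S_k$ are decidable.

Next, for codes at any level, (2) says that $m\le m'$ exactly when

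$$B_{m'}\subseteq{\uparrow}B_m,\qquad B_m\text{ embeds in }m',\qquad\forall x\in T_m\ \exists x'\in T_{m'}\ \ x\le x'.\tag{3}$$

Let $i=k-1$. The existential statement at the end of (3) is decidable: compute a basis of ${\uparrow}x\cap{\uparrow}B_{m'}$ and look for an element of it outside $\uparrow N_{m'}$. So (3) is a conjunction of $\Sigma^0_1$ and $\Pi^0_1$ conditions, and the order is $\Delta^0_2$.

Conditions (a) and (b) of Lemma 9 are also decidable at this level. Fix $K$, a demand and a state $c\in{\uparrow}K$. Consider the two requirements "meets the demand" and "has an open leaf above $c$". For each subset $J$ of them, let $Y_J^s$ be the upward-closed set of roots of $K$-trees of height at most $s$ that satisfy $J$.

At height zero these sets are $\uparrow K$, $\uparrow c$ or empty. Bases at height $s+1$ are computed from those at height $s$: choose the directions of the children, distribute $J$ among the children, choose a basis element for each child, and apply $\mathrm{Pre}$. The four increasing chains stabilize, and we can detect when they do. Condition (b) is then a membership test. Condition (a) asks whether the intersection of one of the limits with $\uparrow B_m$ has an element outside $\uparrow N_m$, which we decide as above.

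Lemma 9 thus defines the transitions of $S_{k-1}$ by a decidable condition preceded by "there are $K,\Phi$ such that for every demand". They are therefore $\Sigma^0_2$.

Finally, suppose that $S_{i+1}$ has a $\Delta^0_d$ order and $\Sigma^0_d$ transitions. Then (3) is $\Pi^0_{d+1}$, hence $\Delta^0_{d+2}$. In Lemma 9, being a demand is $\Delta^0_d$, while (a), (b) and the other conditions on $K$ and $\Phi$ are $\Sigma^0_d$. So the transitions of $S_i$ are $\Sigma^0_{d+2}$. ∎

**End of the proof of Theorem 4.** The system $S_1$ has a run exactly when there is a finite set $K$ such that $\uparrow K$ contains an initial state and each element of $K$ has a transition whose children, except in direction $\sharp$, lie in $\uparrow K$. For one implication, take a basis among the states of the inner nodes of a run. For the other, unfold using monotonicity.

By Lemmas 8 and 10, the statement "$S_{k+1}$ has a consistent run with ranks below $\alpha$" is therefore $\Sigma^0_{2k-2}$ relative to the presentation of $\alpha$, uniformly.

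The least element and the successor function are arithmetical in $W$. So, for our fixed instance, this statement is given by an arithmetical condition on $W$. On well-orderings of limit type, its truth depends only on that type. If it holds for some countable $\alpha$, it holds for all larger ones, and Fact 2 shows that it holds for $\omega^\omega$.

We may thus always take $\alpha=\omega^\omega$, for which Cantor normal forms give a computable presentation with computable successor. The statement is then $\Sigma^0_{2k-2}$ without an oracle, uniformly in the instance and in $k$. ∎

### 5.3 Consequences

**Corollary 11.** *The strictly-uniform strategy problem for arbitrarily many nested observers, synchronous or not, is many-one equivalent to the first-order theory of $(\mathbb N,+,\times)$.*

**Proof.** Adding an observer who sees every position turns nested observers into a chain. Every arithmetical sentence is effectively equivalent to a $\Sigma^0_{2k-2}$ sentence for some $k$. Both reductions now follow from the uniformity in Theorem 4. ∎

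**Corollary 12.** *For $k\ge3$, some arena with a $k$-chain has a $\varphi_k$-strictly-uniform strategy, but none computable from the Turing jump $\emptyset^{(2k-6)}$. In particular, three observers can force non-computable strategies.*

**Proof.** Being $\varphi_k$-strictly-uniform is $\Pi^0_2$ relative to the strategy. For the clause $\mathsf{GF}\,\mathit{fair}$ this follows from König's lemma, and for the other clauses it is immediate. Having such a strategy computable from $\emptyset^{(2k-6)}$ is therefore a $\Sigma^0_{2k-3}$ property of the instance. It cannot coincide with a $\Sigma^0_{2k-2}$-hard property. ∎

**Corollary 13.** *For nested observers who are all synchronous, the problem is recursively enumerable, whatever their number.*

**Proof.** No $h_i$ erases a letter that occurs, so all forests have depth one, and Lemma 8 holds with finite multisets at every level. By induction, all the orders are decidable and all the transition relations are $\Sigma^0_1$. The end of the proof of Theorem 4 then gives a $\Sigma^0_1$ condition. ∎

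## 6 Discussion

The two notions of uniformity in [1] are governed by different parameters. Under full uniformity, the nesting depth of the modalities sets the height of a tower of exponentials. Under strict uniformity with a chain of observers, depth one is already as hard as the whole language, and the length of the chain sets the level in the arithmetical hierarchy. By Corollary 13, this growth requires observers who miss moves, which rational relations allow.

Our exact bound assumes that the best informed observer is synchronous. Without that assumption, Theorem 4 shows that the problem for $k\ge2$ nested observers is $\Sigma^0_{2k-2}$-hard and belongs to $\Sigma^0_{2k}$. We have not closed this gap, which does not affect Corollary 11. We also do not know whether the jump in Corollary 12 is the highest that $k$ observers can force.
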